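\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pois}{\operatorname{Poisson}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\as}{\alpha_*}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\title{The probability of satisfiability just above\\ the random $k$-SAT threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $k\geq3$ and let $\as$ be the random $k$-SAT threshold. We prove that a
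random formula with $n$ variables and $\as n+t$ clauses is unsatisfiable with
high probability as soon as $t/\sqrt n\to\infty$. We also show that at density
$\as+\delta$ the probability of satisfiability is
$\exp(-(1+o(1))\delta^2n/(2\sigma^2))$, where first $n\to\infty$ and then
$\delta\downarrow0$. The constant $\sigma^2>0$ is an explicit function of the
survey propagation fixed point. These results sharpen Vorobyev's bound $4.268$
for $k=3$, and also the unsatisfiability half of the threshold theorem of
Achlioptas and Vorobyev, which we use as an input.

The upper bound on the probability comes from interpolating a fractional
moment. For the matching lower bound we show that rare variables of high
degree reveal how much each kind of clause shortens the life of a formula.
\end{abstract}

\section{Introduction}
Fix $k\geq3$. A random $k$-SAT formula on $n$ variables consists of $m$
independent clauses, each uniform among the $2^k\binom nk$ clauses on $k$
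distinct variables. Write $p_n(m)$ for the probability that it is satisfiable.
The ratio $m/n$ is its \emph{density}.

Friedgut~\cite{Friedgut} showed that $p_n$ falls from near one to near zero
within a vanishing range of densities, and Carenini~\cite{Carenini} showed that
the location of this range converges. Vorobyev~\cite{V} proved that
$p_n(\lfloor4.268n\rfloor)=O(1/n)$ for $k=3$. Achlioptas and
Vorobyev~\cite{AV1,AV2} then found the threshold for every $k\geq3$, so the
density itself cannot be lowered any further. We ask how many clauses beyond the
threshold suffice for unsatisfiability, and how small $p_n$ then is.

The answer involves the survey propagation recursion. Let $\eta$ be a law on
$[0,1)$. Take two independent lists, each of length $\Pois(k\alpha/2)$, whose
entries $p$ are independent products of $k-1$ independent samples from $\eta$.
Let $A$ and $B$ be the products of $1-p$ over the two lists, and put
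\begin{equation}\label{eq:sp}
 G=A+B-AB,\qquad X=A(1-B)/G.
\end{equation}
We call $\eta$ a \emph{fixed point at density $\alpha$} if $X$ has law $\eta$.
Write $L(z)=-\log(1-z)$ and $\Lambda=L(X_1\cdots X_k)$, where the $X_j$ are
independent with law $\eta$.

\begin{theorem}[Achlioptas and Vorobyev]\label{thm:AV}
For every $k\geq3$ there are a density $\as$ and a fixed point
$\eta\neq\delta_0$ at density $\as$ such that $\E L(X)<\infty$ and
\begin{equation}\label{eq:zero}
 -\E\log G=(k-1)\as\,\E\Lambda.
\end{equation}
Moreover, $p_n(\lfloor\alpha n\rfloor)$ tends to one for $\alpha<\as$ and to
zero for $\alpha>\as$. For $k=3$, $\as=4.266784294\ldots$
\end{theorem}

The fixed point is that of \cite[Theorem~2]{AV1}, and the rest is
\cite[Theorem~1.1 and Section~1.4]{AV2}. With this $\as$ and $\eta$, define
\begin{equation}\label{eq:constants}
 \kappa=\E\Lambda,\qquad v=\Var(\log G)-(k-1)\as\,\E\Lambda^2,\qquad
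 \sigma^2=\frac v{\kappa^2}-\as.
\end{equation}

\begin{theorem}\label{thm:main}
For every $k\geq3$ we have $0<\sigma^2<\infty$, and the following hold.
\begin{enumerate}
\item[(i)] There is $C=C(k)$ such that, for $n\geq C$ and every integer
$m=\as n+t$ with $0\leq t\leq n/C$,
\[
 p_n(m)\leq C\Bigl(1+\frac t{\sqrt n}\Bigr)
 \exp\Bigl(-\frac{t^2}{2\sigma^2n}+\frac{Ct^3}{n^2}\Bigr).
\]
In particular, $p_n(m)\to0$ whenever $(m-\as n)/\sqrt n\to\infty$.
\item[(ii)] For every $\varepsilon>0$, every sufficiently small $\delta>0$, and
all $n\geq n_0(k,\varepsilon,\delta)$,
\[
 \exp\Bigl(-(1+\varepsilon)\frac{\delta^2n}{2\sigma^2}\Bigr)
 \leq p_n\bigl(\lfloor(\as+\delta)n\rfloor\bigr)
 \leq\exp\Bigl(-(1-\varepsilon)\frac{\delta^2n}{2\sigma^2}\Bigr).
\]
\end{enumerate}
\end{theorem}

Thus neither $\as$ nor $\sigma^2$ can be decreased in~(i). The lower bound
concerns a fixed small $\delta$. We do not prove a matching bound for $t$ of
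order $\sqrt n$, and we do not evaluate $\sigma^2$ numerically.

\paragraph{Bounds above the threshold.}
For $k=3$, counting arguments gave unsatisfiability at densities
$4.506$~\cite{DBM} and $4.4898$~\cite{DKMP}. Interpolation gave
$4.268$~\cite{V} and then every density above $\as$~\cite{AV1}. The value $\as$
was predicted by the cavity method~\cite{MMZ} and first confirmed, for large
$k$, by Ding, Sly, and Sun~\cite{DSS}.

Less was known about the size of $p_n$. Bayati, Gamarnik, and Tetali~\cite{BGT}
proved that the probability of satisfiability has a limiting exponential rate.
At each fixed density above $\as$, \cite[Corollary~5]{AV1} gives a bound
$e^{-\gamma n}$ with an unspecified $\gamma>0$. OpenAI showed that the number of
clauses at which satisfiability is lost has variance $\Theta(n)$~\cite{OAIvar}.
For $k=3$ they bounded the mean of a capped version of this time by
$\as n+O(n^{5/6})$~\cite{OAIcomp}; see \cite[Section~1.5]{AV2}.
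Theorem~\ref{thm:main} gives a Gaussian tail measured from $\as n$ itself, and
it identifies the leading term of the rate at the threshold.

\paragraph{Approach.}
Our upper bound uses the interpolation of Franz and Leone~\cite{FL} and
Panchenko and Talagrand~\cite{PT}, in the elementary form that
Vorobyev~\cite{V} developed from the work of Achlioptas and
Menchaca-M\'endez~\cite{AMM}. We interpolate a small power in place of a
logarithm, as Talagrand did for the Sherrington--Kirkpatrick
model~\cite{Talagrand}. The lower bound is the main part of the paper. One of
its steps, Section~\ref{sec:uniform}, adapts the deletion estimate of Carenini
and OpenAI~\cite{Carenini,OAIcomp}, as presented by
Panchenko~\cite[Section~5]{Panchenko}.

\paragraph{Proof outline.}
Let clauses arrive one at a time, and let $T$ be the time at which the formula
becomes unsatisfiable. Section~\ref{sec:interp} bounds the upper tail of $T$.
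For the lower bound we reweight the process by $e^{xT}$, with $x>0$ small. We
need to know how much an extra clause reduces $T$, given the neighbourhoods of
its variables. Survey propagation suggests a mean reduction of $\Lambda/\kappa$.

To prove the inequality we need, we use variables that force one long list of
clauses when true and another when false. Such variables occur with small
positive frequency. Interpolation shows that near the threshold \emph{every}
solution chooses, at most of them, the list that survey propagation considers
cheaper (Section~\ref{sec:local}). The last surviving solution chooses a list
that really is no more expensive. This compares any kind of clause with uniform
clauses, whose effect on $T$ is known
(Sections~\ref{sec:uniform} and~\ref{sec:selector}). Expensive clauses are
therefore scarce in the reweighted process, and this bounds its relative entropy
from below. A variance inequality on a tree shows that the two bounds agree
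(Sections~\ref{sec:variance} and~\ref{sec:entropy}).
Section~\ref{sec:assembly} returns to the original model.

\section{Fractional moments and the comparison model}\label{sec:interp}
\subsection{The clause process}
Until Section~\ref{sec:assembly}, a clause is an ordered list of $k$ independent
uniform literals, so variables may repeat. Clauses arrive in a Poisson process
of rate one. Let $F_t$ be the formula at time $t$, let $T$ be the first time at
which it is unsatisfiable, and let $H$ be the number of clauses in $F_T$.
Counting assignments, and using that the waiting times are independent of the
clauses, we get
\begin{equation}\label{eq:first}
 \Prob(T>t)\leq2^ne^{-t/2^k},\qquad \E e^{xT}=\E(1-x)^{-H}.
\end{equation}
Throughout, $0<x\leq2^{-k-2}$, and $C$ denotes constants depending only on $k$.
With probability bounded away from zero, no clause of $F_{\as n}$ repeats a
variable. Hence Theorem~\ref{thm:AV} gives
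\begin{equation}\label{eq:input}
 \liminf_{n\to\infty}\frac1n\log\E e^{xT}\geq\as x.
\end{equation}

Let $\Prob_x$ have density $e^{xT}/\E e^{xT}$ with respect to $\Prob$. In
statements about $\Prob_x$, the notation $o(1)$ refers to the limit $n\to\infty$
followed by $x\downarrow0$, with everything else fixed. We use two facts.
\begin{enumerate}
\item[(a)] An event of $\Prob$-probability at most $e^{-cn}$ has
$\Prob_x$-probability $o(1)$. This follows from Cauchy--Schwarz, since
\eqref{eq:first} gives $\E e^{2xT}\leq2e^{Cxn}$.
\item[(b)] For $\alpha<\as$, the ratio $e^{x\alpha n}/\E e^{xT}$ is exponentially
small in $n$, by~\eqref{eq:input}. It bounds $\Prob_x(T\leq\alpha n)$.
\end{enumerate}
We also use Mecke's formula~\cite[Theorem~4.4]{LP}. It evaluates the mean of a
sum over ordered tuples of distinct points of a Poisson process by inserting the
points and integrating them against the intensity.

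All moments of $\Lambda$ and $\log G$ are finite. Indeed, $1-X=B/G\geq B$ and
$G\geq B$, and a list entry satisfies $L(p)^2\leq L(X_1)L(X_2)$. So a finite
moment of $L(X)$ of order $j$ gives one of order $2j$ for $L(p)$, for the Poisson
sum $-\log B$, and hence for $L(X)$ and $\log G$. Finally $\Lambda\leq L(X_1)$.

\subsection{Replacing clauses with sites}
A \emph{system} is a finite list of sets $S_a\subseteq\{0,1\}^n$ with nonnegative
weights. Let $Z$ be the total weight of the nonempty sets. Adding a clause
removes from each $S_a$ the assignments that violate it. A \emph{site} consists
of a uniform literal $\ell$ and a product $p$ of $k-1$ independent samples from
$\eta$. Adding it splits each $S_a$ into two copies, which receive fractions $p$
and $1-p$ of the weight. In the first copy we require $\ell$ to be true.

Start from any random system whose $Z$ is positive and bounded. For $0\leq
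t\leq1$, independently add $\Pois((1-t)\alpha n)$ clauses and $\Pois(tk\alpha n)$
sites, and call the resulting weight $Z_t$. For $0<w<1$ put
\[
 \psi(z)=\frac{1-(1-z)^w}w=\sum_{h\geq1}\psi_hz^h,\qquad
 \psi_h=\frac1h\prod_{j=1}^{h-1}\Bigl(1-\frac wj\Bigr)>0,
\]
and define
\begin{equation}\label{eq:f}
 f(t)=\frac1w\log\E Z_t^w+t(k-1)\alpha n\,\E\psi(X_1\cdots X_k).
\end{equation}
Let $\E'$ be expectation reweighted by $Z_t^w$. Let $\langle\cdot\rangle$ average
over independent indices $a,a_1,a_2,\ldots$ of nonempty sets, chosen in
proportion to their weights. Put $b(\ell,a)=1$ if $\ell$ is false throughout
$S_a$, and $b(\ell,a)=0$ otherwise. With $\E_\ell$ the average over a uniform
literal, set
\[
 Q_h=\E_\ell\prod_{j=1}^hb(\ell,a_j),\qquad c_h=\E X_1^h.
\]

\begin{lemma}\label{lem:derivative}
For $0<t<1$,
\[
 f'(t)=\alpha n\sum_{h\geq1}\psi_h\,
 \E'\bigl\langle Q_h^k-kQ_hc_h^{k-1}+(k-1)c_h^k\bigr\rangle.
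\]
The polynomial in brackets is nonnegative and vanishes only at $Q_h=c_h$.
\end{lemma}
\begin{proof}
A clause empties $S_a$ exactly when each of its literals is false throughout
$S_a$. It therefore multiplies $Z$ by $1-z_C$, where
$z_C=\langle\prod_{j\leq k}b(\ell_j,a)\rangle$. A site multiplies $Z$ by $1-z_S$,
where $z_S=p\langle b(\ell,a)\rangle$. Differentiating the two Poisson means gives
\[
 f'(t)=\alpha n\bigl[\E'\psi(z_C)-k\E'\psi(z_S)+(k-1)\E\psi(X_1\cdots X_k)\bigr].
\]
Averaged over the new clause and site, $z_C^h$ and $z_S^h$ become
$\langle Q_h^k\rangle$ and $\langle Q_h\rangle c_h^{k-1}$. The series may be
averaged termwise because $\sum_h\psi_h=1/w$. The last claim is the strict
convexity of $q\mapsto q^k$ on $[0,1]$.
\end{proof}

\subsection{The site-only system}
Start from the single set $\{0,1\}^n$ with weight one. Then $Z_0$ is the
indicator of satisfiability. Also $Z_1$ is a product of $n$ independent copies
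of $G$, formed at density $\alpha$ with input law $\eta$. Thus
$f(1)=n\Psi(w,\alpha)$, where
\[
 \Psi(w,\alpha)=\frac1w\log\E_\alpha G^w+(k-1)\alpha\,\E\psi(X_1\cdots X_k).
\]

\begin{proposition}\label{prop:upper}
For $n\geq1$, $0<w<1$, and $|\delta|\leq1$,
\begin{equation}\label{eq:upper}
 \frac1{wn}\log\Prob\bigl(T>(\as+\delta)n\bigr)\leq\Psi(w,\as+\delta)
 \leq-\kappa\delta+\frac{vw}2+C(w^2+\delta^2).
\end{equation}
\end{proposition}
\begin{proof}
The first inequality is $f(0)\leq f(1)$. Since $-\log G$ and $\Lambda$ are
nonnegative with bounded third moments,
\[
 \Psi(w,\alpha)=\E_\alpha\log G+(k-1)\alpha\kappa
 +\frac w2\bigl[\Var_\alpha(\log G)-(k-1)\alpha\E\Lambda^2\bigr]+O(w^2).
\]
Given the lengths of the lists, the moments of $\log G$ grow polynomially in
those lengths. So the coefficients above are smooth in $\alpha$. Appending an
entry $p$ to the first list changes $G$ to
\begin{equation}\label{eq:insert}
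 G-pA(1-B)=G(1-pX),
\end{equation}
and the second list is symmetric. Hence $\E_\alpha\log G$ has derivative
$-k\kappa$ at $\as$. Now expand at $\as$ and use~\eqref{eq:zero}.
\end{proof}

In particular, $\Prob(T>\alpha n)$ is exponentially small for every fixed
$\alpha>\as$.

\section{Local statistics of all solutions}\label{sec:local}
We next use the remainder in Lemma~\ref{lem:derivative} to restrict what a
solution near the threshold can look like.

\subsection{Trees and tests}
Let $\cT$ be the random tree in which every variable has $\Pois(k\as)$ child
clauses. In each child clause the parent has a uniform position, the other $k-1$
variables are new, and the signs are fair. Each clause also has a uniform time
in $[0,\as]$. Fix $s\in(0,\as)$. Call a clause \emph{early} if its time is at most
$s$ in $\cT$, or at most $sn$ in the clause process. Otherwise call it
\emph{late}.

The \emph{ball} of depth $R$ about a variable consists of the clauses containing
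a variable at distance less than $R$ from it. Those variables are its
\emph{interior}. If the ball is a tree, its other variables occur in it exactly
once; these are its \emph{leaves}. Its \emph{shape} records the tree, the
positions, the signs, and which clauses are early. Let $\cT_R$ be the ball about
the root of $\cT$.

For $\alpha\leq\as$, the frequency of a given shape in $F_{\alpha n}$ tends to its
probability in $\cT$ with the clauses after time $\alpha$ removed. One clause
changes the count of this shape by a bounded amount, so fixed deviations of the
frequency have exponentially small probability. By~(a), these frequencies have
the same limits under $\Prob_x$.

Given a shape $\Gamma$, attach independent \emph{surveys} of law $\eta$ to its
leaves. Make each leaf literal false with probability equal to its survey, and
true otherwise. Let $P_\Gamma$ be the probability, given the surveys, that some
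assignment of the interior then satisfies $\Gamma$.

Working upwards, \eqref{eq:sp} assigns numbers $G_i$ and $X_i$ to each interior
variable $i$. Here $A$ refers to the child clauses in which $i$ has the same sign
as in its parent clause. Given that the subtrees below $i$ are satisfiable, $G_i$
is the probability that the subtree at $i$ is satisfiable. Given the latter
event, $X_i$ is the probability that this subtree forces the literal of $i$ in
its parent clause to be false. Thus $P_\Gamma=\prod_iG_i$. If $\mu$ is the mean
number of interior variables of $\cT_R$, the fixed point property and
\eqref{eq:zero} give
\begin{equation}\label{eq:treecost}
 \E\log P_{\cT_R}=\mu\,\E\log G=-(k-1)\as\kappa\mu.
\end{equation}

A \emph{test} specifies, for each shape $\Gamma$ of depth $R$, a set $E_\Gamma$ of
assignments of its interior, invariant under its symmetries. Define $P^E_\Gamma$
like $P_\Gamma$, but require the interior assignment to belong to $E_\Gamma$. Put
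\[
 \vartheta=\E\bigl[P^E_{\cT_R}/P_{\cT_R}\bigr].
\]
An assignment \emph{passes} at a variable if the ball there is a tree $\Gamma$ and
the restriction of the assignment to its interior belongs to $E_\Gamma$.

\begin{proposition}\label{prop:local}
Fix $s$, $R$, a test, and $\gamma>0$. For every $\alpha_-<\as$ sufficiently close
to $\as$, except with exponentially small probability, every solution of
$F_{\alpha_-n}$ passes at no more than $(2\vartheta+\gamma)n$ variables.
\end{proposition}

\subsection{Proof of the proposition}
Fix a small $\varepsilon>0$. Choose a finite set of shapes that carries all but
$\varepsilon$ of the probability of $\cT_R$ and of the mean of $-\log P_{\cT_R}$.
We then choose an integer $h_0$, a small $\theta$, and a small $\rho$, in this
order. Finally we take $w$ and $\as-\alpha_-$ small in terms of $\rho$.

\paragraph{Removing some balls.}
Fix $N=\lceil\rho n\rceil$ variables as roots and reveal their balls. Let $I$ be
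the union of the interiors. Call a root \emph{good} if its ball has one of the
chosen shapes and shares no variable with the ball of another root.

Breadth-first search from the roots is dominated by $N$ independent copies of
$\cT_R$, whose size has exponential moments. While the search has size $O(N)$,
each new position repeats an old variable with probability $O(\rho)$, and each
repetition spoils at most two roots. So, except with exponentially small
probability, $|I|\leq(\mu+\varepsilon)N$, and the proportion of roots that are
good with any chosen shape is within $O(\rho)$ of the probability of that shape.
Condition on such an outcome, and let $\Gamma_1,\ldots,\Gamma_{N'}$ be the good
balls.

The unrevealed clauses form a Poisson formula on the $n'=n-|I|$ other variables,
of density $\alpha'=\alpha_-(n'/n)^{k-1}$. Its law is invariant under
permutations and sign changes. We may therefore place the leaves of the good
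balls at uniformly random distinct variables, with fair signs.

Define a system on the $n'$ variables with one set, of weight one, for each
$J\subseteq\{1,\ldots,j\}$. This set consists of the assignments that extend to
solutions of $\Gamma_1,\ldots,\Gamma_j$ that pass at the roots indexed by $J$.
Let $f_j$ be the function~\eqref{eq:f} for this system, with $n'$ and $\alpha'$.
If a solution of $F_{\alpha_-n}$ passes at $M$ good roots, then $Z_0\geq2^M$ in
the system with $j=N'$.

\paragraph{The effect of one ball.}
Put $g(\Gamma)=\E\log(P_\Gamma+P_\Gamma^E)$. We claim that
\begin{equation}\label{eq:oneball}
 f_{j-1}'(t)\leq\theta n\quad\Longrightarrow\quad
 f_j(t)\leq f_{j-1}(t)+g(\Gamma_j)+\varepsilon.
\end{equation}
Given $a$, make each leaf literal $\ell$ of $\Gamma_j$ false if $b(\ell,a)=1$ and
true otherwise. Let $\chi(a)$ be the average of two indicators: that $\Gamma_j$ is
then unsatisfiable, and that it then has no solution in $E_{\Gamma_j}$. No member
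of $S_a$ is more favourable to $\Gamma_j$ than these leaf values. So adding
$\Gamma_j$ multiplies $Z$ by at most $2(1-\langle\chi\rangle)$. Using
$\log y\leq y-1$, we obtain
\[
 f_j(t)-f_{j-1}(t)\leq\log2-\E'\psi(\langle\chi\rangle)
 \leq\log2-\sum_{h\leq h_0}\psi_h\,\E'\langle\chi(a_1)\cdots\chi(a_h)\rangle.
\]

Up to an error $O(\rho)$, we may take the leaves of $\Gamma_j$ to be independent
uniform literals. By inclusion--exclusion, the mean of
$\chi(a_1)\cdots\chi(a_h)$ over the leaves is then a fixed polynomial in the
numbers
\[
 Q_K=\E_\ell\prod_{i\in K}b(\ell,a_i),\qquad
 \emptyset\neq K\subseteq\{1,\ldots,h\}.
\]
At $Q_K=c_{|K|}$ its value is $\E z^h$, where
$1-z=(P_{\Gamma_j}+P^E_{\Gamma_j})/2$.

Suppose $f'_{j-1}(t)\leq\theta n$. By Lemma~\ref{lem:derivative} and
exchangeability, each $\E'\langle|Q_K-c_{|K|}|\rangle$ tends to zero with
$\theta$, uniformly in $w\leq1/2$. Moreover $\psi_h\to1/h$ as $w\to0$, and
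$\log2-\sum_{h\geq1}\E z^h/h=g(\Gamma_j)$ is finite. Our choices of $h_0$,
$\theta$, $\rho$, and $w$ now give~\eqref{eq:oneball}.

\paragraph{Combining the steps.}
For $0\leq t\leq1-1/N$ we have
\begin{equation}\label{eq:step}
 f_j(t)\leq f_{j-1}(t+1/N)+g(\Gamma_j)+\varepsilon.
\end{equation}
Indeed, if $f'_{j-1}\leq\theta n$ somewhere in $(t,t+1/N)$, apply
\eqref{eq:oneball} there and use that both functions are nondecreasing.
Otherwise $f_{j-1}$ grows by at least $\theta n/N$ on this interval. For small
$\rho$ this exceeds $\log2-g(\Gamma_j)$, and $f_j\leq f_{j-1}+\log2$ always holds.

Summing~\eqref{eq:step} gives
$f_{N'}(0)\leq n'\Psi(w,\alpha')+\sum_jg(\Gamma_j)+\varepsilon N$.
By~\eqref{eq:upper} and the value of $\alpha'$,
\[
 n'\Psi(w,\alpha')\leq(k-1)\as\kappa|I|+O\bigl((\rho^2+w+\as-\alpha_-)n\bigr)
 \leq\bigl((k-1)\as\kappa\mu+O(\varepsilon)\bigr)N.
\]
By~\eqref{eq:treecost} and $\log(1+y)\leq y$,
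\[
 \sum_jg(\Gamma_j)\leq\bigl(-(k-1)\as\kappa\mu+\vartheta+O(\varepsilon)\bigr)N.
\]
The main terms cancel, so $\E Z_0^w\leq\exp(w(\vartheta+O(\varepsilon))N)$. By
Markov's inequality, except with probability $e^{-w\varepsilon N}$, no solution
passes at more than $(\vartheta+O(\varepsilon))N/\log2$ good roots. Only
$O(\varepsilon N)$ roots are not good. Cover all variables by $\lceil n/N\rceil$
sets of roots and take a union bound. Since $1/\log2<2$, the proposition
follows.\qed

\section{The cost of uniform clauses}\label{sec:uniform}
For a list $\cC$ of extra clauses, let $T^\cC$ be the first time at which
$F_t\wedge\cC$ is unsatisfiable. Its \emph{cost} is $D(\cC)=T-T^\cC\geq0$. A list
of $d$ uniform clauses has mean cost about $d$. We need to know that this mean
does not come from rare, very large values.

\begin{lemma}\label{lem:uniform}
Let $\cU$ consist of $d$ independent uniform clauses. For fixed $d$ and $u\geq1$,
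\[
 \E_x\min\{D(\cU),ud\}\geq d(1-Cu^{-1/6})-o(1).
\]
\end{lemma}
\begin{proof}
We first show that, for one extra uniform clause $c$ and large $n$,
\begin{equation}\label{eq:tail}
 \int_0^\infty e^{xt}\,\Prob(F_t\wedge c\text{ unsatisfiable},\ T>t+u)\,dt
 \leq Cu^{-1/6}\,\E e^{xT}.
\end{equation}
By~\eqref{eq:first}, times beyond $t_1=2^{k+1}n$ contribute an amount tending to
zero. Let $i$ be the first variable of $c$. Let $S_t\subseteq\{0,1\}^{n-1}$ be the
solution set of the clauses of $F_t$ that avoid $i$, and let $T'$ be the time at
which it becomes empty.

For a nonempty $S$, let $r=r(S)$ be the least number $r\geq1$ such that the
clauses avoiding $i$ that arrive during time $r$ empty $S$ with probability at
least $1/2$. Then $r\leq Cn$. To survive a union of disjoint time intervals, $S$
must survive each of them. Hence $S$ survives time $u$ with probability at most
$2^{-\lfloor u/r\rfloor}\leq C(r/u)^{1/6}$. For the same reason, it is emptied
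within time $y\geq1$ with probability at most $2y/r$.

Suppose that a fraction $q\leq1/2$ of the literals is false throughout some
nonempty set. A uniform $(k-1)$-clause empties that set with probability
$q^{k-1}$. The $k$-clauses arriving during time $y$ empty it with probability at
least $1-e^{-yq^k/2}$, which is at least $q^{k-1}-(4/y)^{k-1}$. Replace short
clauses by such time intervals one at a time. It follows that $j$ independent
$(k-1)$-clauses empty $S$ with probability at most
\[
 2jy/r+j(4/y)^{k-1}\leq Cj\,r^{-2/3},\qquad y=r^{1/k}.
\]

If $S_t$ is nonempty and $F_t\wedge c$ is unsatisfiable, both values of $i$ must
fail. The two values leave independent lists of shortened clauses, of bounded
mean length for $t\leq t_1$. Each list involves a clause repeating $i$ with
probability $O(1/n)=O(1/r)$. So both lists empty $S_t$ with conditional
probability at most $Cr^{-4/3}$. Survival for the next $u$ units of time is
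independent of these lists. The probability in~\eqref{eq:tail} is therefore at
most $Cu^{-1/6}\,\E[r(S_t)^{-7/6};S_t\neq\emptyset]$. For $y\geq1$,
\begin{align*}
 \int_0^{t_1}e^{xt}\Prob(S_t\neq\emptyset,\ r(S_t)\leq y)\,dt
 &\leq2\int_0^{t_1}e^{xt}\Prob(t<T'\leq t+y)\,dt\\
 &\leq2y\,\E e^{x\min\{T',t_1\}}\leq Cy\,\E e^{xT}.
\end{align*}
The last step holds because, independently of $T'$, the variable $i$ is absent
from $F_{t_1}$ with probability bounded below. Summing over $y=1,2,4,\ldots$
proves~\eqref{eq:tail}.

Now let $T_j$ be the value of $T^\cC$ when $\cC$ consists of the first $j$ clauses
of $\cU$. These clauses have the same effect as starting the process at its $j$th
arrival. In particular,
$\E e^{xT_d}=\E(1-x)^{-(H-d)_+}\leq(1-x)^d\,\E e^{xT}+1$, so
\[
 \E\int_{T_d}^{T}e^{xt}\,dt\geq(d-o(1))\,\E e^{xT}.
\]
Remove from each interval $[T_j,T_{j-1})$ its final part, of length
$\min\{u,T_{j-1}-T_j\}$. These parts together contribute at most
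$e^{xT}\min\{D(\cU),ud\}$ to the integral. The mean contribution of what remains
of each interval is at most the left side of~\eqref{eq:tail}, because moving the
origin of time to the $(j-1)$th arrival only decreases the factor $e^{xt}$.
Divide by $\E e^{xT}$.
\end{proof}

\section{Comparing two lists of clauses}\label{sec:selector}
We now compare uniform clauses with clauses that have prescribed neighbourhoods.

By Kolmogorov's extension theorem, we can attach surveys to all variables of
$\cT$ so that~\eqref{eq:sp} holds everywhere, and so that the surveys in each
generation are independent samples from $\eta$, independent of the tree above
them. The survey at the root refers to a specified literal. From now on,
$\Lambda$ is formed from the root surveys of $k$ independent such trees.

Fix $s$ and $R\geq1$. The \emph{type} of a literal is the shape of its ball of
depth $R$ among the early clauses, together with its sign. The type of a clause
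is the list of the types of its literals. For a clause type $\tau$, let
$\pi_\tau>0$ be its probability for the $k$ independent trees, and put
$\lambda_\tau=\E[\Lambda\mid\tau]$.

\begin{proposition}\label{prop:selector}
Fix $\tau$, $0<\beta<\lambda_\tau/\kappa$, and $\varepsilon>0$. For all
sufficiently large $d$ the following holds. Given the clause process, let $\cC$
consist of $d$ independent uniform clauses of type $\tau$, and let $\cU$ consist
of $d'=\lfloor\beta d\rfloor$ independent uniform clauses. Then, for every fixed
$y$,
\[
 \Prob_x\bigl(D(\cC)<\min\{D(\cU),y\}\bigr)\leq6\varepsilon+o(1).
\]
\end{proposition}

\begin{proof}
\emph{The selector.} Take a new variable $r$. For each clause
$\ell_1\vee\cdots\vee\ell_k$ of $\cC$, take a new variable $z$ and $k-3$
\emph{padding} literals $\phi_1,\ldots,\phi_{k-3}$, and form the two clauses
\[
 \neg r\vee z\vee\ell_1\vee\phi_1\vee\cdots\vee\phi_{k-3},
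 \qquad\neg z\vee\ell_2\vee\cdots\vee\ell_k.
\]
Do the same for each clause of $\cU$, with $r$ in place of $\neg r$. Call the
resulting formula a \emph{selector} $\cS$, and call $r$ and the variables $z$
\emph{private}. Let $E$ be the set of assignments in which $r$ or some padding
literal is true. Two properties are immediate.
\begin{enumerate}
\item[(S1)] Every solution of $\cC$, and every solution of $\cU$, extends through
the private variables to a solution of $\cS$.
\item[(S2)] A solution of $\cS$ outside $E$ satisfies $\cU$.
\end{enumerate}
Call a literal $\phi$ \emph{heavy} if it has no early occurrence and $\neg\phi$
has exactly $J$. Since $1-X\leq B/A$, the survey of a heavy literal tends to one
in probability as $J\to\infty$. For $k=3$ there is no padding.

\emph{The test.} Let $\cA$ be the set of shapes of depth $R+2$ whose root is the
variable $r$ of a selector with the following properties. Its clauses are late,
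its private variables occur in no other clause, the clauses of $\cC$ have type
$\tau$, and the padding literals are heavy. Use the test $E$ on $\cA$ and the
empty test elsewhere. Write $\Prob(\cA)>0$ for the probability that
$\cT_{R+2}\in\cA$.

Given this event, the subtrees hanging from the selector are independent, each
conditioned only on its prescribed type or on being heavy. Let $\Pi_\cC$ and
$\Pi_\cU$ be the products of $1-X_1\cdots X_k$ over the clauses of the two lists.
Given that the hanging subtrees are satisfiable, they force their literals to be
false independently, with probabilities equal to the surveys. By (S1), the
selector is then satisfiable with probability at least $\Pi_\cU$. It has a
solution in $E$ only if some padding literal is not forced false or every clause
of $\cC$ has a literal that is not forced false. Hence
\[
 \frac{P_\Gamma^E}{P_\Gamma}\leq
 \min\Bigl\{1,\frac{\Pi_\cC+\sum_\phi(1-X_\phi)}{\Pi_\cU}\Bigr\}.
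\]
By the law of large numbers,
$d^{-1}\log(\Pi_\cC/\Pi_\cU)\to\beta\kappa-\lambda_\tau<0$. Choosing first $d$ and
then $J$ large gives $\vartheta\leq\varepsilon\Prob(\cA)$.

Let $\omega_*$ be the lexicographically first assignment satisfying all clauses
that arrive before $T$. Let $N_*$ count the variables at which $\omega_*$ passes
in $F_{\alpha_-n}$, and put $N_*=0$ if $T\leq\alpha_-n$.
Proposition~\ref{prop:local} and~(a) give, for $\alpha_-$ close to $\as$,
\begin{equation}\label{eq:few}
 \E_xN_*\leq\bigl(3\varepsilon\Prob(\cA)+o(1)\bigr)n.
\end{equation}

\emph{Inserting a selector.} Fix $\alpha_+>\as$. Place a selector at random by
choosing its private variables and all its other literals independently and
uniformly. Give its clauses uniform times in $(sn,\alpha_-n]$. Call the placement
\emph{valid} if the private variables are absent from $F_{\alpha_+n}$, the clauses
of $\cC$ have type $\tau$, and the padding literals are heavy.

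By the convergence of shape frequencies and~(a), the conditional probability of
validity given the process converges to a constant $\pi>0$, under both $\Prob$ and
$\Prob_x$. Thus conditioning on validity produces the lists in the statement, up
to $o(1)$ in total variation. For the same reason, with probability $1-o(1)$ the
chosen variables have tree-like balls that are far apart in $F_{\alpha_-n}$. A
valid insertion then gives $r$ a ball in $\cA$.

Let $\mathcal B$ be the event that the placement is valid and
$D(\cC)<\min\{D(\cU),y\}$. By~(a), (b), and Proposition~\ref{prop:upper}, we may
also assume that $\alpha_-n+y<T\leq\alpha_+n$. On $\mathcal B$, (S1) then gives
\[
 T^\cS\geq T^\cC>\max\{T^\cU,\,T-y\}>\alpha_-n.
\]
So the enlarged process becomes unsatisfiable at time $T^\cS$, and its last
solution $\omega_*$ cannot satisfy $\cU$. By (S2), that solution passes at $r$.
The insertion multiplies the weight $e^{xT}$ by at least $e^{-xy}=1-o(1)$.

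A selector has $j=2(d+d')$ clauses and $1+(k-1)j$ variables, so the total
intensity of its placements is a constant times $n$. Each root with a ball in
$\cA$ corresponds to exactly $d!\,d'!$ placements. Mecke's formula therefore gives
\begin{equation}\label{eq:many}
 \E_xN_*\geq K\bigl(\Prob_x(\mathcal B)-o(1)\bigr)n,
\end{equation}
where $K$ is that constant divided by $d!\,d'!$.

To identify $K$, apply the same formula under $\Prob$ to the number of all balls
in $\cA$. It shows that their limiting frequency is $K\pi$, when $\pi$ is computed
with $\alpha_-$ in place of $\alpha_+$. Hence $K\pi\to\Prob(\cA)$ as
$\alpha_\pm\to\as$. Choose $\alpha_\pm$ so that $K\pi\geq\Prob(\cA)/2$. Then
\eqref{eq:few} and~\eqref{eq:many} give
$\Prob_x(\mathcal B)/\pi\leq6\varepsilon+o(1)$.
\end{proof}

\section{A variance inequality on the tree}\label{sec:variance}
The lower bound will involve the part of $\Lambda$ that can be predicted from
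early clauses. We relate it to the constant $v$.

Let $\cF_s$ be the information in the component of the root formed by the clauses
of time at most $s$, including their times but no surveys. We use the same symbol
for this information in $k$ independent trees. Put
\[
 \zeta(s)=\E\bigl(\E[\Lambda\mid\cF_s]\bigr)^2,\qquad
 v_0=\int_0^{\as}\zeta(s)\,ds.
\]
The function $\zeta$ is nondecreasing and bounded. Given the early component, its
times are independent of the surveys. Martingale convergence therefore gives
\begin{equation}\label{eq:types}
 \zeta(s)=\lim_{R\to\infty}\sum_\tau\pi_\tau\lambda_\tau^2.
\end{equation}

\begin{lemma}\label{lem:variance}
We have $v_0>\as\kappa^2$ and $v_0\geq v$.
\end{lemma}
\begin{proof}
Suppose that the first literal has $J$ early occurrences and its negation has
none. Since $X_1\leq A/B$ and $\Lambda\leq L(X_2)$, the conditional mean of
$\Lambda$ tends to zero as $J\to\infty$. Thus $\E[\Lambda\mid\cF_s]$ is not
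constant for $s>0$, and $\zeta(s)>\kappa^2$. This proves the first claim.

For the second, redefine $\cF_{\as}$ to contain everything, including the
surveys, so that $\zeta(\as)=\E\Lambda^2$. Let $Y=-\log G$ at the root and
$\Xi(s)=\E(\E[Y\mid\cF_s])^2$. We show that, for $0\leq s<t\leq\as$,
\begin{equation}\label{eq:increment}
 \Xi(t)-\Xi(s)\leq k(t-s)\zeta(t)+(k-1)s\bigl(\zeta(t)-\zeta(s)\bigr).
\end{equation}
Let $\cM$ record the clauses at the root with time at most $s$, together with the
$\cF_t$-information in their subtrees. Then $\cF_s\subseteq\cM\subseteq\cF_t$. Put
$Y'=\E[Y\mid\cM]$. By~\eqref{eq:insert}, inserting a clause at the root increases
$Y$ by a copy of $\Lambda$. Its $k$ trees are the original tree, which we number
$0$, and the $k-1$ new subtrees.

The clauses at the root with times in $(s,t]$ form a Poisson process of total
intensity $k(t-s)$. The Poincar\'e inequality~\cite[Theorem~18.7]{LP} bounds the
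variance of a function of such a process by the integrated mean square of the
effect of one insertion. Applied conditionally on $\cM$, it gives
\begin{equation}\label{eq:poincare}
 \Xi(t)-\E Y'^2\leq k(t-s)\zeta(t).
\end{equation}

Given $\cF_s$, the variable $Y'$ is a function of independent coordinates
$\xi_c$, one for each clause $c$ at the root with time at most $s$. With all
variances conditional on $\cF_s$,
\begin{equation}\label{eq:hoeffding}
 \Var Y'\leq\frac12\sum_c
 \Bigl(\E\Var\bigl(Y'\mid(\xi_{c'})_{c'\neq c}\bigr)+\Var\E[Y'\mid\xi_c]\Bigr).
\end{equation}
Indeed, in the Hoeffding decomposition, a component involving $j\geq1$
coordinates has coefficient $(j+\ind\{j=1\})/2\geq1$ on the right. In the term for
$c$ we may replace $Y$ by the increment due to $c$, since the rest does not depend
on $\xi_c$. Mecke's formula then turns the sum over $c$ into a factor $ks$.

Take also the Hoeffding decomposition of $\E[\Lambda\mid\cF_t]$ over the $k$
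trees, conditionally on $\cF_s$. Let $W_K$ be the mean square of its component
indexed by $K\subseteq\{0,\ldots,k-1\}$. Then $W_K$ depends only on $|K|$, and
$\sum_{K\neq\emptyset}W_K=\zeta(t)-\zeta(s)$.

The first term in~\eqref{eq:hoeffding} can only increase if tree $0$ is given its
full $\cF_t$-information in place of $\cM$. Its mean is thus at most
$\sum_{K\not\subseteq\{0\}}W_K$. The second term has mean
$\sum_{K\neq\emptyset,\,0\notin K}W_K$. By symmetry,
\[
 \E Y'^2-\Xi(s)\leq\frac s2\sum_{K\neq\emptyset}
 \bigl(k-\ind\{|K|=1\}+k-|K|\bigr)W_K
 \leq(k-1)s\bigl(\zeta(t)-\zeta(s)\bigr).
\]
Together with~\eqref{eq:poincare}, this proves~\eqref{eq:increment}.

Equivalently, $\Xi(s)-(k-1)s\zeta(s)$ increases by at most $(t-s)\zeta(t)$ between
$s$ and $t$. Its total increase on $[0,\as]$ is $v$. Summing over finer and finer
partitions gives $v\leq v_0$.
\end{proof}

\section{The entropy of the reweighted process}\label{sec:entropy}
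We now turn the comparison of costs into a lower bound on $\E e^{xT}$.

Fix $0<s<s'<\as$ and a type $\tau$ defined at time $sn$. Let $N$ count the clauses
of type $\tau$ that arrive in $(sn,s'n]$. Under $\Prob$, given $F_{sn}$, it is
Poisson with some mean $M\leq\as n$. Under $\Prob_x$, the ratio $M/n$ converges in
probability to $(s'-s)\pi_\tau$.

\begin{lemma}\label{lem:deficit}
We have $\E_x(M-N)\geq(\lambda_\tau/\kappa-o(1))\,(s'-s)\pi_\tau\,xn$.
\end{lemma}
\begin{proof}
Take $\cC$ and $\cU$ as in Proposition~\ref{prop:selector}. If $\cC$ is inserted at
times in $(sn,s'n]$, the process becomes unsatisfiable by time
$\max\{T^\cC,s'n\}$. Write $(N)_d=N(N-1)\cdots(N-d+1)$. Mecke's formula and~(b)
give, for large $n$,
\[
 \E_x\bigl[M^{1-d}(N)_d\bigr]\leq\E_x\bigl[Me^{-xD(\cC)}\bigr]+1,
\]
where both integrands are zero if $M=0$. By Bernoulli's inequality,
$M^{1-d}(N)_d\geq M+d(N-d-M)$. Hence
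\[
 d\,\E_x(M-N)\geq\E_x\bigl[M(1-e^{-xD(\cC)})\bigr]-d^2-1.
\]
For fixed $u$ we have $1-e^{-xD(\cC)}\geq(1-o(1))x\min\{D(\cC),ud'\}$.
Lemma~\ref{lem:uniform} and Proposition~\ref{prop:selector} give
\[
 \E_x\min\{D(\cC),ud'\}\geq d'\bigl(1-Cu^{-1/6}-6\varepsilon u\bigr)-o(1).
\]
Choose $\beta$ close to $\lambda_\tau/\kappa$, then $u$ large, then $\varepsilon$
small, and finally $d$ large. Here $\lambda_\tau>0$, since late clauses can make
every survey positive.
\end{proof}

\begin{proposition}\label{prop:mgf}
We have $v=v_0$, and hence $\sigma^2>0$. As $x\downarrow0$,
\begin{equation}\label{eq:mgf}
 \liminf_{n\to\infty}\frac1n\log\E e^{xT}
 \geq\as x+\Bigl(\frac v{2\kappa^2}-o(1)\Bigr)x^2.
\end{equation}
\end{proposition}
\begin{proof}
Put $\varphi(x)=\log\E e^{xT}$. The relative entropy of $\Prob_x$ with respect to
$\Prob$ is $\mathcal K(x)=x\varphi'(x)-\varphi(x)$. Choose finitely many disjoint
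intervals $(s,s']$ inside $(0,\as)$. For each of them, choose a depth and finitely
many types defined at time $sn$. Put $g_\tau=\lambda_\tau/\kappa$ and
\[
 W=\sum\bigl[M(1-e^{-xg_\tau})-xg_\tau N\bigr],
\]
where the sum runs over the chosen intervals and types. Conditioning on one
interval after another gives $\E e^W=1$. By Jensen's inequality,
$\mathcal K(x)\geq\E_xW$. Lemma~\ref{lem:deficit} therefore gives
\[
 \mathcal K(x)\geq\sum\E_x\Bigl[xg_\tau(M-N)-\tfrac12x^2g_\tau^2M\Bigr]
 \geq\frac{nx^2}{2\kappa^2}\Bigl(\sum(s'-s)\pi_\tau\lambda_\tau^2-o(1)\Bigr).
\]
By~\eqref{eq:types}, the last sum can be made arbitrarily close to $v_0$.

As in Herbst's argument, $(\varphi(x)/x)'=\mathcal K(x)/x^2\geq0$. Integrate from
$x_0$ to $x$, apply Fatou's lemma and~\eqref{eq:input} at $x_0$, and let
$x_0\downarrow0$. This proves~\eqref{eq:mgf} with $v_0$ in place of $v$.

For a bound in the other direction, fix a small $\delta_0$ and a large $C_1$. In
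\eqref{eq:upper} take $w=x/\kappa$ for $0\leq\delta\leq C_1x$, and $w=2x/\kappa$
for $C_1x\leq\delta\leq\delta_0$. In both ranges,
\[
 x\delta+\frac1n\log\Prob\bigl(T>(\as+\delta)n\bigr)
 \leq\frac{\max\{v,0\}}{2\kappa^2}x^2+O(x^3).
\]
By~(a), the event $T>(\as+\delta_0)n$ contributes a negligible part of
$\E e^{xT}$. Integrating the tail shows that $\limsup_n\varphi(x)/n-\as x$ is at
most the right side of the last display. Thus $v_0\leq\max\{v,0\}$.
Lemma~\ref{lem:variance} now gives $v=v_0>\as\kappa^2$.
\end{proof}

\section{Fixed clause count and distinct variables}\label{sec:assembly}
It remains to remove the Poisson clock and the repeated variables. Put
$\hat p_n(m)=\Prob(H>m)$. This is the probability that $m$ clauses with
independent literals are satisfiable.

\paragraph{The upper bound.}
Let $m=\as n+t$ with $t/n$ small. Choose $\delta$ so that
$\delta n=t(\sigma^2+\as)/\sigma^2$. Taking $w=\kappa\delta/v$
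in~\eqref{eq:upper} gives
\[
 \hat p_n(m)\,\Prob\bigl(\Pois((\as+\delta)n)\leq m\bigr)
 \leq\Prob\bigl(T>(\as+\delta)n\bigr)
 \leq\exp\Bigl(-\frac{\delta^2n}{2(\sigma^2+\as)}+C\delta^3n\Bigr).
\]
The Poisson mean exceeds $m$ by $y=t\as/\sigma^2$. Apply Stirling's formula to the
$\lceil n/(y+\sqrt n)\rceil$ largest terms of the Poisson probability. It is at
least
\[
 \frac1{C(1+y/\sqrt n)}\exp\Bigl(-\frac{y^2}{2\as n}-\frac{Cy^3}{n^2}\Bigr).
\]
The two quadratic terms combine to $-t^2/(2\sigma^2n)$, so part~(i) holds for
$\hat p_n$.

For $m=O(n)$, the probability that no clause repeats a variable is bounded below.
Conditioning on this event gives $p_n(m)\leq C\hat p_n(m)$. This proves~(i), whose
last assertion follows by monotonicity in $m$. It also proves the upper bound
in~(ii).

\paragraph{The lower bound.}
Substitute $x=1-e^{-\theta}$ in~\eqref{eq:first} and~\eqref{eq:mgf}. As
$\theta\downarrow0$,
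\begin{equation}\label{eq:Hmgf}
 \liminf_{n\to\infty}\frac1n\log\E e^{\theta(H-\as n)}
 \geq\Bigl(\frac{\sigma^2}2-o(1)\Bigr)\theta^2.
\end{equation}
Fix a small $\beta>0$, put $\theta=(1+\beta)\delta/\sigma^2$, and write
$z=H/n-\as$. The values $z\leq0$ contribute at most one to this expectation. For
any fixed $z_0>0$ and small $\delta$, so do the values $z>z_0$, by the upper bound
and Cauchy--Schwarz as in~(a).

By the upper bound for $\hat p_n$, a value $z\in(0,z_0]$ contributes, up to a
polynomial factor, at most
\[
 \exp\Bigl(n\Bigl[\frac{\sigma^2\theta^2}2
 -\frac{(z-\sigma^2\theta)^2}{2\sigma^2}+Cz^3\Bigr]\Bigr).
\]
Suppose that $|z-\sigma^2\theta|\geq\beta\delta$. Then
$z\leq3|z-\sigma^2\theta|/\beta$. If $z_0$ is small in terms of $\beta$, the
bracket is therefore at most $\sigma^2\theta^2/2-\beta^2\delta^2/(4\sigma^2)$. For
small $\delta$, all these contributions together are negligible compared
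with~\eqref{eq:Hmgf}. Most of the expectation thus comes from
$\delta<z<(1+2\beta)\delta$, and
\begin{align*}
 \liminf_{n\to\infty}\frac1n\log\hat p_n\bigl(\lfloor(\as+\delta)n\rfloor\bigr)
 &\geq\Bigl(\frac{\sigma^2}2-o(1)\Bigr)\theta^2-(1+2\beta)\theta\delta\\
 &=-\bigl(1+O(\beta)+o(1)\bigr)\frac{\delta^2}{2\sigma^2}.
\end{align*}

Finally, put $j=\lfloor\beta\delta n\rfloor$. Among $m+j=O(n)$ clauses, more than
$j$ repeat a variable with probability at most $(C/j)^j$, which is smaller than
any exponential in $n$. Otherwise the formula contains $m$ independent clauses on
distinct variables. Hence
\[
 p_n(m)\geq\hat p_n(m+j)-(C/j)^j.
\]
Apply the preceding bound with $(1+2\beta)\delta$ in place of $\delta$, and take
$\beta$ small in terms of $\varepsilon$. This proves
Theorem~\ref{thm:main}.\qed

\section{Relation to the cavity method for large deviations}
This section only interprets the result. Rivoire~\cite{Rivoire} proposed, by a
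nonrigorous cavity calculation, that the probability of satisfiability above the
threshold is governed by large deviations of the logarithm of the number of
solution clusters. In that picture the logarithm has mean about $-\kappa\delta n$
at density $\as+\delta$. Its variance is about $vn$ when the number of clauses is
Poisson, and $(v-\as\kappa^2)n$ when that number is fixed. The Gaussian
probability that it reaches zero is then $\exp(-\delta^2n/(2\sigma^2))$.
Theorem~\ref{thm:main} confirms this value to leading order in $\delta$, without
defining or counting clusters. It does not determine the rate at larger
densities.

\section{Authorship and verification}
This paper was written by a language model. Its proofs use no computer
calculation and have not been formalized. Apart from standard probability, their
only input is Theorem~\ref{thm:AV}. That theorem is computer-assisted, and its
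authors report a verification in Lean~4~\cite{AV2}.

\end{document}
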